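# THE COST OF PREDETERMINED STEPSIZES FOR VARIATIONAL INEQUALITIES WITH BOUNDEDLY LIPSCHITZIAN AND STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in a Hilbert space whose operator is strongly monotone and has Lipschitz constant $O(\kappa(r))$ on the ball of radius $r$. He and Xu solved it by the projection method and by Yamada's hybrid method, with stepsizes tuned to a ball containing the initial point. We study how far this tuning can be removed. For each $\kappa$, a single predetermined sequence of stepsizes makes both methods converge from every initial point. The cost, however, can be more than doubly exponential. For each $p>0$ we construct one smooth operator in the plane, with $\kappa(r)=r^p$, on which every predetermined positive sequence needs more than $\exp\exp(R^D)$ steps to pass from distance $R$ to distance $1$, for every $D$ and some arbitrarily large $R$. Conversely, with one suitable sequence the projection method needs at most $\exp\exp\exp((\log R)^{1+o(1)})$ steps for all operators of polynomial growth. Finally, a sequence that works for the whole growth class can be chosen to satisfy $\lambda_n/\lambda_{n+1}\to1$ if and only if $\liminf_{r\to\infty}\log\kappa(r)/\sqrt{\log r}=0$.

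**Key Words and Phrases:** Variational inequality, strongly monotone, bounded Lipschitz, predetermined stepsize, hybrid method, lower bound.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 47H05, 65K15.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F$ is an operator into $H$ whose domain is $C$ or $H$. We study the problem

$$VI(C,F):\qquad x^*\in C,\quad \langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

We assume that $F$ is $\eta$-strongly monotone for some $\eta>0$, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on its domain. We also assume that $F$ is boundedly Lipschitzian: its Lipschitz constant $L_F(r)$ on the part of its domain where $\|x\|\le r$ is finite for every $r$. Then (1.1) has exactly one solution $x^*$; see [3, Theorem 2.1].

The projection method for (1.1) is

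$$x_0\in C,\qquad x_{n+1}=P_C(x_n-\lambda_nFx_n). \tag{1.2}$$

When $F$ is defined on $H$ and $C=Fix(T)$ for a nonexpansive $T:H\to H$, one can also use Yamada's hybrid method [12]

$$x_0\in H,\qquad x_{n+1}=Tx_n-\lambda_nF(Tx_n). \tag{1.3}$$

The usual conditions on the stepsizes $\lambda_n\in(0,1)$ are

(i) $\lambda_n\to0$;

(ii) $\sum\lambda_n=\infty$;

(iii) either (a) $\sum|\lambda_{n+1}-\lambda_n|<\infty$, or (b) $\lambda_n/\lambda_{n+1}\to1$.

If $F$ is globally Lipschitzian, any such sequence gives strong convergence from every initial point [11, 12]. He and Xu [3] extended both methods to boundedly Lipschitzian operators, but gave up this uniformity. In (1.2) they replace $C$ by its intersection with a ball. In (1.3) they start in $Fix(T)$ and multiply the stepsizes by a factor smaller than $\eta/\hat\kappa^2$, where $\hat\kappa$ is the Lipschitz constant on the ball of radius $2\|Fx_0\|/\eta$ about $x_0$.

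We ask whether their theorems can be improved so that nothing depends on the initial point, and at what cost.

**Definition 1.1.** A *growth function* is a nondecreasing unbounded function $\kappa:[1,\infty)\to[1,\infty)$. The class $\mathcal F(\kappa)$ consists of the strongly monotone, boundedly Lipschitzian operators with $L_F(r)=O(\kappa(r))$ as $r\to\infty$. A positive sequence $\{\lambda_n\}$ is *universal for* $\kappa$ if (1.2) and (1.3) converge strongly to $x^*$ for all $H$, all $C$ or $T$, all $F\in\mathcal F(\kappa)$ and all initial points.

To measure the cost, put $f=0$ for (1.2) and $f=\|Fx^*\|$ for (1.3). Given a problem and a sequence of stepsizes, let $N(R)\le\infty$ be the least $N$ such that

$$\|x_0-x^*\|\le R\quad\Longrightarrow\quad\|x_n-x^*\|\le1+2f/\eta\quad\text{for all }n\ge N.$$

If $L_F(r)=O(r^p)$, a constant stepsize tuned to $R$ gives $N(R)=O(R^{2p}\log R)$, by Lemma 1.4 below.

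In Section 2 we show that universal sequences exist for every growth function. Section 3 contains the main result. For each $p>0$ there is a single operator $F\in\mathcal F(r^p)$ on $C=H=\mathbb R^2$ such that every positive sequence of stepsizes satisfies

$$\limsup_{R\to\infty}\frac{\log\log\log N(R)}{\log R}=\infty.$$

We also show that the denominator cannot be replaced by $(\log R)^{1+\varepsilon}$ for any $\varepsilon>0$. In Section 4 we find that the two alternatives in (iii) have different ranges. Alternative (a) is compatible with any growth, whereas (b) has an exact threshold.

Later work on operators that are not globally Lipschitzian has mostly chosen the stepsizes from observed values of $F$. Examples are the self-adaptive methods of [2, 13], the backtracking method of [6], and the near-optimal method of [8] for $(L_0,L_1)$-Lipschitz operators. Our lower bound does not apply to such methods. It measures what is lost without their feedback.

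The instability of explicit schemes under superlinear growth is well known. Doubly exponential growth of unstable Euler iterates, which is one ingredient of our proof, is the mechanism used by Hutzenthaler, Jentzen and Kloeden [4]. Patel and Berahas [7] give examples in which gradient descent with diminishing stepsizes diverges. For globally Lipschitzian gradients, untuned polynomially decaying stepsizes can lose a factor exponential in the Lipschitz constant [14], while suitable nonmonotone stepsizes give acceleration [1], whose limits are determined in [5]. Our lower bound covers all positive sequences, including those that converge from every point. We know of no earlier bound of this kind.

We need two known facts.

**Lemma 1.2.** ([9, 10]) *Let $T:H\to H$ be nonexpansive with $C=Fix(T)\ne\emptyset$, and let $\{\lambda_n\}\subset(0,1)$ satisfy (i)–(iii). For any $v,y_0\in H$, the sequence $y_{n+1}=\lambda_nv+(1-\lambda_n)Ty_n$ converges strongly to $P_Cv$.*

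**Lemma 1.3.** ([10]) *If $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\delta_n\to0$, then $a_n\to0$.*

We use the following notation:

- $S(u,r)$ is the closed ball of radius $r$ about $u$.
- $d_n=\|x_n-x^*\|$, where $\{x_n\}$ is generated by (1.2) or (1.3).

The next lemma is a version of the invariant ball argument of [3].

**Lemma 1.4.** *Let $r\ge\max\{1,\|x^*\|,2f/\eta\}$ and $L=\max\{L_F(2r),\eta\}$.*

(a) *If $d_n\le r$, then*
$$d_{n+1}\le\sqrt{1-2\eta\lambda_n+L^2\lambda_n^2}\;d_n+\lambda_nf. \tag{1.4}$$

(b) *If $d_t\le r$ and $\lambda_n\le\eta/L^2$ for all $n\ge t$, then*
$$d_n\le\frac{2f}{\eta}+r\exp\Big(-\frac\eta2\sum_{m=t}^{n-1}\lambda_m\Big),\qquad n\ge t. \tag{1.5}$$
*If in addition $\{\lambda_n\}\subset(0,1)$ satisfies (i)–(iii), then $x_n\to x^*$.*

*Proof.* We have $S(x^*,r)\subset S(0,2r)$. Expanding the square shows that, on its domain within $S(x^*,r)$, the map $I-\lambda_nF$ is Lipschitzian with the square root in (1.4) as a constant. For (1.2), inequality (1.4) follows from $x^*=P_C(x^*-\lambda_nFx^*)$. For (1.3), it follows from $\|Tx_n-x^*\|\le d_n$ and
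$$x_{n+1}-x^*=(I-\lambda_nF)Tx_n-(I-\lambda_nF)x^*-\lambda_nFx^*.$$

If $\lambda_n\le\eta/L^2$, the square root is at most $1-\eta\lambda_n/2$. Hence
$$d_{n+1}-2f/\eta\le(1-\eta\lambda_n/2)(d_n-2f/\eta).$$
By induction, $d_n\le r$ and (1.5) hold for $n\ge t$. This also proves convergence for (1.2), where $f=0$.

For (1.3), take $\{y_n\}$ from Lemma 1.2 with $v=x^*-Fx^*$. Then $y_n\to P_Cv=x^*$, so for large $n$,
$$\|x_{n+1}-y_{n+1}\|\le(1-\eta\lambda_n/2)\|x_n-y_n\|+\lambda_n\|F(Ty_n)-Ty_n+v\|.$$
The last norm tends to zero, and Lemma 1.3 completes the proof. $\square$

## 2. Existence of universal stepsizes

A predetermined sequence may be unstable for a long time when the initial point is far away. However, the distance reached by a given time can be bounded in advance. We lower the stepsize in very large jumps, so that each jump captures the orbits coming from a larger ball.

**Theorem 2.1.** *For every growth function $\kappa$ there is a nonincreasing sequence in $(0,1)$ that satisfies (i), (ii) and (iii)(a) and is universal for $\kappa$.*

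*Proof.* We give the construction in a form that also yields the upper bounds of Section 3. Call $\{r_i\}_{i\ge0}$ a *scale* if $r_0\ge1$ and the ratios $\varphi_i=r_{i+1}/r_i$ are at least $2$, nondecreasing and unbounded. Say that the scale *dominates* $F$ if $L_F(2r_i)=o(\varphi_i)$. The scale
$$r_0=1,\qquad r_{i+1}=2r_i\,\kappa(2r_i)^2$$
dominates every member of $\mathcal F(\kappa)$.

Given any scale, define
$$\Phi(i)=i+\lceil\varphi_i^3\log r_i\rceil,\qquad t_1=1,\qquad k_j=(j+1)t_j,\qquad t_{j+1}=\Phi(k_j),$$
and set
$$\lambda_n=\varphi_{k_j}^{-2}\quad(t_j\le n<t_{j+1}),\qquad\lambda_0=\lambda_1. \tag{2.1}$$
This sequence is nonincreasing and tends to zero. Its sum over the $j$th block is at least $\varphi_{k_j}\log r_{k_j}$. Thus (i), (ii) and (iii)(a) hold.

Suppose that the scale dominates $F$, and put $L_i=\max\{L_F(2r_i),\eta\}$. There is an $i_0$ such that, for $i\ge i_0$,
$$r_i\ge\max\{\|x^*\|,f,2f/\eta\},\qquad 2+L_i\le\varphi_i,\qquad\varphi_i^{-2}\le\eta/L_i^2,\qquad\eta\varphi_i\ge2.$$
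For these $i$, (1.4) shows that $d_n\le r_i$ implies $d_{n+1}\le(1+L_i)r_i+f\le r_{i+1}$.

Let $jt_j\ge i_0$ and $d_0\le r_{jt_j}$. After $t_j$ steps we have $d_{t_j}\le r_{k_j}$. Lemma 1.4(b), with $r=r_{k_j}$ and $t=t_j$, gives $x_n\to x^*$. Every initial point is covered by some $j$, so the theorem follows.

Moreover, the last term in (1.5) is at most $1$ when $n\ge t_{j+1}$. Therefore
$$N(r_{jt_j})\le t_{j+1}\qquad\text{for all large }j. \tag{2.2}$$
$\square$

**Remark 2.2.** Some restriction on the growth is necessary. Given a positive sequence $\{\lambda_n\}$, choose a smooth even function $h\ge1$ on $\mathbb R$, nondecreasing on $[0,\infty)$, with $h(2^n)\ge3/\lambda_n$. The operator $Fx=xh(x)$ is strongly monotone and boundedly Lipschitzian. With $C=\mathbb R$ and $|x_0|\ge1$, induction gives $|x_n|\ge2^n$.

## 3. The cost of predetermined stepsizes

For $C=H$ and $T=I$, we have $f=0$ and both methods become
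$$x_{n+1}=x_n-\lambda_nFx_n. \tag{3.1}$$
Every initial point then lies in $Fix(T)$, as required in [3, Theorem 4.2]. In the following theorem, the operator is chosen before the stepsizes.

**Theorem 3.1.** (a) *For every $p>0$ there is a $C^\infty$, $1$-strongly monotone operator $F:\mathbb R^2\to\mathbb R^2$, with $F0=0$ and $L_F(r)=O(r^p)$, that has the following property. For every positive sequence $\{\lambda_n\}$ and every $D>0$, there are arbitrarily large $R$ such that each orbit of (3.1) with $\|x_0\|\ge R$ satisfies*
$$\|x_n\|>1\qquad\text{for all }n\le\exp\exp(R^D).$$
*If $\sum\lambda_n=\infty$, each of these orbits also contains a point of norm at least $\exp\exp(R^D)$.*

(b) *For every $0<\alpha<1$ there is a $C^\infty$, $1$-strongly monotone $F:\mathbb R^2\to\mathbb R^2$, with $F0=0$ and $L_F(r)=O(\exp((\log r)^\alpha))$, such that every positive sequence satisfies*
$$N(R)\ge\exp\exp\big(\tfrac{\alpha}{17}(\log R)^\alpha\big)$$
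*for some arbitrarily large $R$.*

Our operator is nearly skew on a sequence of annuli. A large step throws the orbit outward, while crossing an annulus inward takes many steps, whatever their sizes. The skew part must increase from one annulus to the next, and the following building block achieves this without destroying monotonicity. Let $J$ be the rotation of $\mathbb R^2$ through a right angle.

**Lemma 3.2.** *There are $A>0$ and smooth nondecreasing functions $\psi,\chi$ on $[0,\infty)$, both zero on $[0,1/2]$, with $\psi=A$ and $\chi=1$ on $[1,\infty)$, such that*
$$Gx=\psi(\|x\|)\frac{x}{\|x\|}+\chi(\|x\|)Jx,\qquad G0=0,$$
*is smooth, monotone and Lipschitzian.*

*Proof.* Choose $\chi$ with $\chi'$ supported in $[2/3,3/4]$. Put $\psi=A\psi_0$, where $\psi_0$ is smooth, equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$, and has positive derivative on $(1/2,1)$. In the orthonormal basis $x/r$, $Jx/r$, where $r=\|x\|$, the derivative of $G$ is
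$$\begin{pmatrix}\psi'&-\chi\\ \chi+r\chi'&\psi/r\end{pmatrix}.$$
This matrix is bounded. Its symmetric part is positive semidefinite when $4\psi\psi'/r\ge(r\chi')^2$, which holds everywhere for large $A$. $\square$

Let $\kappa$ be a growth function such that $\kappa(r)/r^{1/4}$ is nonincreasing for $r\ge s_0$. Take $s_0\ge2$ so large that $\kappa(s_0)\ge16$. Define
$$B_j=\kappa(s_j),\qquad s_{j+1}=s_jB_j^{1/4},\qquad g_j=s_jB_j^{1/8}\qquad(j\ge0),$$
and put $B_{-1}=0$. Then $B_j\to\infty$, and for $j\ge0$,
$$s_{j+1}\ge2s_j,\qquad B_j\le B_{j+1}\le B_j^{17/16}. \tag{3.2}$$
Our operator is
$$Fx=x+\sum_{j\ge0}(B_j-B_{j-1})\,s_j\,G(x/s_j). \tag{3.3}$$
On $S(0,r)$ only the terms with $s_j\le2r$ can be nonzero. Hence $F$ is smooth and $1$-strongly monotone, $F0=0$, and
$$L_F(r)\le1+\operatorname{Lip}(G)\,\kappa(2r)=O(\kappa(r)).$$

For $r=\|x\|>0$ we can write $Fx=a(r)x+b(r)Jx$, where
$$b(r)\ge B_j\quad\text{if }r\ge s_j,\qquad\quad 1\le a(r)\le1+\frac{AB_js_j}{r}\quad\text{if }r\le\frac{s_{j+1}}2. \tag{3.4}$$

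**Lemma 3.3.** *There is an index $j^*$ such that the following hold whenever $j\ge j^*$, $\lambda>0$ and $\|x\|\ge g_j$.*

(a) *If $\lambda\ge B_j^{-1/2}$, then $\|x-\lambda Fx\|\ge2g_{j+1}$.*

(b) *In all cases,*
$$\|x-\lambda Fx\|\ge\big(1-\min\{B_j^{-1/5},\lambda B_j\}\big)\min\{\|x\|,2g_j\}.$$

*Proof.* Put $r=\|x\|$, $r^+=\|x-\lambda Fx\|$, $a=a(r)$ and $b=b(r)$. Then
$$\frac{r^+}{r}=\sqrt{(1-\lambda a)^2+\lambda^2b^2}\ \ge\ \max\Big\{\lambda b,\ 1-\lambda a,\ \frac{b}{\sqrt{a^2+b^2}}\Big\}, \tag{3.5}$$
where the last entry is the minimum of the square root over $\lambda$. In what follows, $j$ is large.

(a) By (3.4) and (3.5), $r^+\ge B_j^{1/2}g_j$. By (3.2), $g_{j+1}\le B_j^{1/4+1/128}g_j$. These two estimates give the claim.

(b) First let $r\le s_{j+1}/2$. Since $r\ge g_j$, (3.4) gives
$$a\le(A+1)B_j^{7/8}\le B_j\le b.$$
Thus $r^+/r\ge1-\lambda B_j$, and also
$$\frac{r^+}{r}\ge1-\frac{a^2}{2b^2}\ge1-\frac{(A+1)^2}{2}B_j^{-1/4}\ge1-B_j^{-1/5}.$$

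Otherwise, $s_{k+1}/2<r\le s_{k+2}/2$ for some $k\ge j$. Then $b\ge B_k$ and
$$a\le1+2AB_{k+1}\le(2A+1)B_k^{17/16}.$$
Consequently,
$$r^+\ge\frac{rb}{a+b}\ge\frac{s_{k+1}}{(4A+4)B_k^{1/16}}=\frac{B_k^{1/16}}{4A+4}\,g_k\ge2g_j.\qquad\square$$

It remains to select a bad initial radius for a given sequence. The sequence may contain long runs of tiny steps that bring an orbit back. We therefore look at the first time at which steps of some small size have become numerous.

**Lemma 3.4.** *Let $F$ be given by (3.3), let $\{\lambda_n\}$ be positive, and let $k\ge2$ be an integer. There are infinitely many $i$ such that, with $M=\lceil B_{i+k-1}^{1/16}\rceil$, every orbit of (3.1) with $\|x_0\|\ge s_{i+1}$ satisfies*
$$\|x_n\|>1\qquad\text{for all }n\le\tfrac12B_M^{1/5}.$$
*If $\sum\lambda_n=\infty$, each such orbit contains a point of norm at least $s_M$.*

*Proof.* **Step 1: a counter.** Let $i\ge j^*$ be so large that $s_{i+1}\ge2g_i$, and let $\|x_0\|\ge s_{i+1}$. Define
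$$j_0=i,\qquad j_{n+1}=\begin{cases}j_n+1&\text{if }\lambda_n\ge B_{j_n}^{-1/2},\\ j_n&\text{otherwise,}\end{cases} \tag{3.6}$$
and
$$W_j(n)=\sum_{m<n}\min\{B_j^{-1/5},\lambda_mB_j\}.$$
We claim that, as long as
$$W_{j_n}(n)\le\tfrac12 \tag{3.7}$$
has held at all indices up to the current one, we have
$$\|x_n\|\ge2g_{j_n}\big(1-W_{j_n}(n)\big)\ge g_{j_n}. \tag{3.8}$$
This is true for $n=0$. If the counter increases at step $n$, the induction step is Lemma 3.3(a). If it stays at $j$, put $w=W_j(n+1)-W_j(n)$. Lemma 3.3(b) gives
$$\|x_{n+1}\|\ge2g_j(1-w)\big(1-W_j(n)\big)\ge2g_j\big(1-W_j(n+1)\big),$$
which proves the claim.

**Step 2: the choice of $i$.** Take any $I\ge j^*$ so large that
$$B_I^{-1/2}\le\min_{m<k}\lambda_m,\qquad kB_I^{-1/5}\le\tfrac12,\qquad\tfrac{16}{7}B_I^{-1/20}\le\tfrac12. \tag{3.9}$$
The last inequality also ensures that $s_{i+1}\ge2g_i$ for $i\ge I$. Fix $0<\delta_*<B_{I+k}^{-1/2}$, and write
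$$\nu(\delta,n)=\#\{m<n:\lambda_m\ge\delta\}.$$
Let $t$ be the least integer for which
$$\nu(\delta_0,t)\ge\delta_0^{-1/8}\quad\text{for some }\delta_0\in(0,\delta_*],$$
and fix such a $\delta_0$. If there is no such integer, put $t=\infty$ and $\delta_0=\delta_*$. One step increases $\nu$ by at most one, so in both cases
$$\nu(\delta,n)\le2\delta^{-1/8}\qquad\text{for }0<\delta\le\delta_*\text{ and all integers }0\le n\le t. \tag{3.10}$$
Let $l$ be the least nonnegative index with $B_l^{-1/2}\le\delta_0$. Then $l>I+k$. We choose $i=l-k$. Since $i>I$, this produces arbitrarily large $i$.

**Step 3: the orbit up to time $t$.** By (3.9), each of the first $k$ steps increases the counter, and (3.7) holds for $n\le k$. In particular, $j_n\ge l$ for $n\ge k$.

For $j\ge l$ we have $B_j^{-6/5}\le\delta_*$. Thus, for $n\le t$, (3.10) and (3.9) give
$$W_j(n)=B_j\int_0^{B_j^{-6/5}}\nu(\delta,n)\,d\delta\le\frac{16}{7}B_j^{-1/20}\le\frac12.$$
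Hence (3.7) and (3.8) hold for every integer $n\le t$.

If $t=\infty$, the orbit never enters the unit disc. In this case (3.10) shows that only finitely many stepsizes exceed $\delta_*$, and integrating it gives $\sum\min\{\lambda_n,\delta_*\}<\infty$. So $\sum\lambda_n<\infty$, and there is nothing more to prove.

**Step 4: the orbit after time $t$.** Suppose $t<\infty$. Every step $m$ with $\lambda_m\ge\delta_0$ increases the counter. For $m<k$ this was noted above, and for $m\ge k$ it follows from $j_m\ge l$. By the minimality of $l$,
$$j_t\ge\nu(\delta_0,t)\ge\delta_0^{-1/8}>B_{l-1}^{1/16}.$$
Thus $j_t\ge M$, and (3.8) gives $\|x_t\|\ge g_M\ge s_M$.

Finally, if $t\le n\le\frac12B_M^{1/5}$, then
$$W_{j_n}(n)\le nB_M^{-1/5}\le\tfrac12.$$
So (3.8) holds for these $n$ as well. $\square$

*Proof of Theorem 3.1.* Apply Lemma 3.4 and put $R=s_{i+1}$.

(a) It suffices to treat $p\le1/4$. For $\kappa(r)=r^p$ we have $\log s_j=q^j\log s_0$, where $q=1+p/4$. Choose $k$ with $pq^{k-2}\ge16(D+1)$. Then
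$$M\ge B_{i+k-1}^{1/16}=R^{pq^{k-2}/16}\ge R^{D+1}.$$
For large $R$ it follows that
$$s_M\ge\tfrac12B_M^{1/5}=\tfrac12\exp\Big(\frac p5\,q^M\log s_0\Big)\ge\exp\exp(R^D).$$

(b) Take $\kappa(r)=\exp((\log r)^\alpha)$ and $k=2$. Then $\log M\ge(\log R)^\alpha/16$. Since $s_M\ge2^M$, we have $\log B_M\ge(M\log2)^\alpha$. Therefore
$$\log\log\big(\tfrac12B_M^{1/5}\big)\ge\tfrac{\alpha}{16}(\log R)^\alpha-O(1).\qquad\square$$

The next result shows that both parts of Theorem 3.1 have the right form.

**Theorem 3.5.** *In each case below there is a nonincreasing sequence, universal for the indicated growth, with the stated bound. The bound holds for both (1.2) and (1.3) as $R\to\infty$, with the problem fixed.*

(a) *For $\kappa(r)=r^p$, with one sequence serving all $p>0$,*
$$N(R)\le\exp\exp\exp\big((\log R)^{1+o(1)}\big).$$

(b) *For $\kappa(r)=\exp((\log r)^\alpha)$ with $0<\alpha<1$,*
$$N(R)\le\exp\exp\big(O((\log R)^\alpha)\big).$$

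(c) *For $\kappa(r)=(1+\log r)^\beta$ with $\beta>0$,*
$$N(R)\le(\log R)^{O(1)}.$$

*Proof.* We use (2.1) with a suitable scale. For large $R$, choose $j$ with $r_{jt_j}\le R<r_{(j+1)t_{j+1}}$, and put $i=jt_j$. Since $t_{j+1}\ge(j+1)!\ge j+2$, (2.2) gives
$$N(R)\le t_{j+2}\le\Phi\big(\Phi(k_j)^2\big),\qquad k_j=(1+1/j)\,i,\qquad r_i\le R. \tag{3.11}$$

(a) Take $r_m=\exp\exp(m^2)$. Then $\log\varphi_m/\log r_m\to\infty$, so this scale dominates every operator of polynomial growth. For large $m$ we have $\log\Phi(m)\le4\exp((m+1)^2)$. Since $\exp(i^2)\le\log R$, this yields
$$\log\Phi(k_j)\le(\log R)^{1+o(1)}. \tag{3.12}$$
Applying the same bound to the outer $\Phi$ in (3.11) gives $N(R)\le\exp\exp(\Phi(k_j)^5)$, and (a) follows.

(b) Put $\gamma=1/(1-\alpha)$ and take $r_m=\exp(m^\gamma)$. Since $\gamma-1=\alpha\gamma$,
$$\log\varphi_m\ge\gamma m^{\alpha\gamma},\qquad\log\kappa(2r_m)\le m^{\alpha\gamma}+1.$$
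As $\gamma>1$, the scale dominates every member of $\mathcal F(\kappa)$. Moreover, $\log\Phi(m)=O(m^{\alpha\gamma})$. Hence $\log\Phi(k_j)=O((\log R)^\alpha)$, and (3.11) gives $N(R)\le\exp(O(\Phi(k_j)^{2\alpha\gamma}))$. This proves (b).

(c) Take $r_m=((m+1)!)^{\beta+1}$. Then $\varphi_m=(m+2)^{\beta+1}$, whereas $\kappa(2r_m)=O((m\log m)^\beta)$. The function $\Phi$ is polynomially bounded and $i=O(\log R)$, so (3.11) proves (c). $\square$

**Remark 3.6.** In Theorem 3.1(a), "arbitrarily large $R$" cannot be replaced by "all large $R$". For the sequence in Theorem 3.5(a), estimates (2.2) and (3.12) give $N(R)\le\exp((\log R)^{1+o(1)})$ along the radii $R=r_{jt_j}$.

The operator (3.3) is not a gradient. In two situations the same lower bound holds for gradients of strongly convex functions.

**Proposition 3.7.** *In each of the following cases, for every $D>0$, we have $N(R)\ge\exp\exp(R^D)$ for some arbitrarily large $R$.*

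(a) *The method is (1.3), $\{\lambda_n\}$ is any positive sequence, $p>0$, $T$ is a suitable linear isometry of $\ell^2$, and $F\in\mathcal F(r^p)$ is a suitable gradient depending on $\{\lambda_n\}$.*

(b) *The method is (3.1), $Fx=x+x^3$ on $\mathbb R$, and $\{\lambda_n\}$ is any positive nonincreasing sequence with $\sum\lambda_n=\infty$.*

*Proof.* (a) We may assume $p\le1/4$, and we use the notation above with $\kappa(r)=r^p$. Let $\{e_{i,n}\}_{i,n\ge0}$ be an orthonormal basis, and put $Te_{i,n}=e_{i,n+1}$.

The counter (3.6) depends only on $i$ and the stepsizes. Let $F$ act on coordinate $(i,n+1)$ by $\xi\mapsto\xi+\xi|\xi|^p$ if the counter started at $i$ increases at step $n$. Let it act as the identity on all other coordinates. Then $F$ is a $1$-strongly monotone gradient, $L_F(r)\le1+(p+1)r^p$, and $x^*=Fx^*=0$.

If $x_0=s_{i+1}e_{i,0}$, then $x_n$ is a multiple of $e_{i,n}$. Suppose that $j=j_n$ is large and $\|x_n\|\ge g_j$. If the counter increases, then
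$$\|x_{n+1}\|\ge(B_j^{1/2}-1)g_j\ge2g_{j+1}.$$
Otherwise $\|x_{n+1}\|=(1-\lambda_n)\|x_n\|$, with $\lambda_n\le\min\{B_j^{-1/5},\lambda_nB_j\}$. These are the only properties of the orbit used in Lemma 3.4, so the proof of Theorem 3.1(a) applies.

(b) If $|x_n|\ge1$ and $\lambda_n|x_n|\ge2$, then
$$|x_{n+1}|\ge|x_n|(2|x_n|-1)\ge x_n^2.$$
Fix $k$ with $2^k>3D$. Since $\sum\lambda_n=\infty$, there are arbitrarily large $t$ with $\lambda_t\ge t^{-2}$. For such a large $t$, start at $x_0=R=t^{3/2^k}$. The first $k$ steps give $|x_k|\ge t^3$. Hence $\lambda_n|x_n|\ge2$ for all $n\le t$, and $|x_t|\ge R^{2^t}$.

If $\lambda_n|x_n|\ge2$ for every $n$, then $N(R)=\infty$. Otherwise, at the first index $\tau$ where this fails, $\lambda_\tau<2R^{-2^t}$. The iterate $x_\tau$ depends continuously on $x_0$ and vanishes for $x_0=0$. Thus some $x_0\in[0,R]$ gives $|x_\tau|=2$. Every later step of that orbit has length at most $10\lambda_\tau$, so
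$$N(R)\ge\frac1{10\lambda_\tau}\ge\frac{R^{2^t}}{20}.$$
Since $t=R^{2^k/3}$, this proves (b). $\square$

We do not know whether the bound holds for (3.1) with a gradient and arbitrary nonmonotone stepsizes.

## 4. Limits of the conditions in Yamada's hybrid method

The sequence (2.1) satisfies (iii)(a), but its jumps violate (iii)(b). In [3, Theorem 4.2] the two alternatives are interchangeable. For stepsizes independent of the initial point they are not, and the exact range of (iii)(b) is as follows.

**Theorem 4.1.** *Let $\kappa$ be a growth function. There is a sequence in $(0,1)$ that satisfies (i), (ii) and (iii)(b) and is universal for $\kappa$ if and only if*
$$\liminf_{r\to\infty}\frac{\log\kappa(r)}{\sqrt{\log r}}=0. \tag{4.1}$$
*If (4.1) fails, there is one operator $F\in\mathcal F(\kappa)$ on $\mathbb R$ such that, for every positive sequence satisfying (iii)(b), the iteration (3.1) diverges from all sufficiently large initial points.*

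*Proof.* Suppose that (4.1) fails. Then, for some $\sigma>0$, we have $\kappa(r)\ge\exp(4\sigma\sqrt{\log r})$ for all large $r$. Put
$$Fx=x\exp\big(4\sigma\sqrt{\log(e+|x|)}\big).$$
Differentiation gives $F'\ge1$ and $L_F(r)=O(\exp(4\sigma\sqrt{\log r}))$, so $F\in\mathcal F(\kappa)$.

Condition (iii)(b) implies $\lambda_n\ge\theta e^{-\sigma^2n}$ for some $\theta>0$ and all $n$. Choose $m$ so large that
$$\theta e^{3\sigma^2s}\ge1+e^{\sigma^2(2s+1)}\qquad\text{for all }s\ge m.$$
If $\log|x_n|\ge\sigma^2(n+m)^2$, then
$$\frac{|x_{n+1}|}{|x_n|}\ge\lambda_ne^{4\sigma^2(n+m)}-1\ge e^{\sigma^2(2(n+m)+1)}.$$
Hence $\log|x_{n+1}|\ge\sigma^2(n+m+1)^2$. Every orbit with $\log|x_0|\ge\sigma^2m^2$ therefore diverges.

Now assume (4.1). We construct a nonincreasing sequence in stages, beginning with $n_1=0$ and $\lambda_0=1/2$. At the start of stage $j$, the terms up to index $n_j$ have been defined. By (4.1) and the unboundedness of $\kappa$, we can choose $\rho_j$ such that $w_j=\log\kappa(2\rho_j)$ satisfies
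$$w_j\ge n_j+j,\qquad16jw_j^2\le\log\rho_j.$$
Put $\tau_j=n_j+\lceil3jw_j\rceil$ and
$$\lambda_{n+1}=e^{-1/j}\lambda_n\qquad(n_j\le n<\tau_j).$$
Then keep the stepsize constant for $\lceil1/\lambda_{\tau_j}\rceil$ further steps, and call the last index $n_{j+1}$. Conditions (i), (ii) and (iii)(b) hold, and
$$\tau_j\le4jw_j,\qquad\lambda_{\tau_j}\le e^{-3w_j}.$$

Fix a problem with $F\in\mathcal F(\kappa)$ and an initial point. For large $j$, the radius $r=\rho_j$ is admissible in Lemma 1.4. The corresponding constant $L$ is $O(e^{w_j})$, so for large $j$,
$$1+L+f\le e^{2w_j},\qquad e^{-3w_j}\le\eta/L^2.$$
By (1.4), $1+d_{n+1}\le e^{2w_j}(1+d_n)$ whenever $d_n\le\rho_j$. For large $j$, induction gives
$$1+d_n\le(1+d_0)e^{2w_jn}\le(1+d_0)\sqrt{\rho_j}\le\rho_j\qquad(n\le\tau_j).$$
Lemma 1.4(b), with $t=\tau_j$, now shows that $x_n\to x^*$. $\square$

For the harmonic stepsizes the admissible growth is much smaller.

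**Theorem 4.2.** *The sequence $\lambda_n=1/(n+2)$ is universal for a growth function $\kappa$ if and only if*
$$\liminf_{r\to\infty}\frac{\kappa(r)}{\log r}=0.$$

*Proof.* If the lower limit is positive, then $Fx=4x\log(e+|x|)$ on $\mathbb R$ belongs to $\mathcal F(\kappa)$. In (3.1), the inequality $|x_n|\ge e^{n+2}$ implies $|x_{n+1}|\ge3|x_n|$. Thus the orbit starting at $e^2$ diverges.

If the lower limit is zero, fix a problem with $F\in\mathcal F(\kappa)$ and an initial point. There are arbitrarily large $r$ for which the constant in Lemma 1.4 satisfies $\pi L\le\log r$. For these $r$,
$$\prod_{n\ge0}(1+L^2\lambda_n^2)\le\frac{\sinh(\pi L)}{\pi L}\le r.$$
Put $t=\lceil L^2/\eta\rceil=O((\log r)^2)$. If $r$ is large enough, (1.4) and induction give
$$d_n\le\sqrt r\,(d_0+nf)\le r\qquad(n\le t).$$
Since $\lambda_n\le\eta/L^2$ for $n\ge t$, Lemma 1.4(b) gives $x_n\to x^*$. $\square$

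## References

[1] J.M. Altschuler, P.A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM, **72**(2025).

[2] S. He, L. Liu, A. Gibali, *Self-adaptive iterative method for solving boundedly Lipschitz continuous and strongly monotone variational inequalities*, J. Inequal. Appl., **2018**(2018), Article 350.

[3] S. He, H.K. Xu, *Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators*, Fixed Point Theory, **10**(2009), 245-258.

[4] M. Hutzenthaler, A. Jentzen, P.E. Kloeden, *Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients*, Proc. R. Soc. A, **467**(2011), 1563-1576.

[5] Y. Jeong, Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[6] Z. Lu, S. Mei, *Primal-dual extrapolation methods for monotone inclusions under local Lipschitz continuity*, arXiv:2206.00973, 2022.

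[7] V. Patel, A.S. Berahas, *Gradient descent in the absence of global Lipschitz continuity of the gradients*, SIAM J. Math. Data Sci., **6**(2024).

[8] M. Rudomanov, I. Fomin, A.V. Gasnikov, F.S. Stonyakin, *Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators*, arXiv:2611.20296, 2026.

[9] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58**(1992), 486-491.

[10] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[11] H.K. Xu, T.H. Kim, *Convergence of hybrid steepest-descent methods for variational inequalities*, J. Optim. Theory Appl., **119**(2003), 185-201.

[12] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: D. Butnariu, Y. Censor, S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473-504.

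[13] C. Yang, S. He, *Iterative algorithms for variational inequalities governed by boundedly Lipschitzian and strongly monotone operators*, J. Appl. Math., **2015**(2015), Article 175254.

[14] J. Yang, X. Li, I. Fatkhullin, N. He, *Two sides of one coin: the limits of untuned SGD and the power of adaptive methods*, Advances in Neural Information Processing Systems, **36**(2023).
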